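# Quadratic Super-Convergence of Stationary MMD Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal-weight integration rules are often built by moving the nodes until the maximum mean discrepancy (MMD) to the target is stationary. Chen, Karvonen, Kanagawa, Briol and Oates showed that the error of such a rule on a fixed integrand is $o(\mathrm{MMD})$, but gave no rate. We prove that, for every target and a dense class of integrands, the error is $O(\mathrm{MMD}^2)$ for Matérn kernels and $O(\mathrm{MMD}^{2-\varepsilon})$ for Gaussian and inverse multiquadric kernels. For Matérn kernels and smooth positive densities, we find the optimal exponent for every Hölder class and every $L^2$-Sobolev class of higher smoothness. On $\mathbb R^d$ these exponents hold after one explicit rank-one term is removed, and that term obeys no general bound better than $o(\mathrm{MMD})$. As an application, plain gradient descent with a Matérn kernel turns $n$ independent samples into a rule with error $O(1/n)$ on the dense class.

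## 1 Introduction

We consider the approximation of an integral $\mu(f)=\int f\,d\mu$, where $\mu$ is a probability distribution, by the average of $f$ over nodes $x_1,\dots,x_n$. When evaluations of $f$ are expensive, it pays to optimise the nodes. A common criterion is the maximum mean discrepancy $M=\mathrm{MMD}(\mu,\mu_n)$ of $\mu_n=\frac1n\sum_i\delta_{x_i}$, defined for a positive definite kernel $k$ by
$$M^2=\iint k(x,y)\,d(\mu_n-\mu)(x)\,d(\mu_n-\mu)(y).$$
Every $f$ in the reproducing kernel Hilbert space $\mathcal H$ of $k$ satisfies
$$|\mu_n(f)-\mu(f)|\le\|f\|_{\mathcal H}\,M.\tag{1}$$

The criterion is not convex in the nodes, so an optimiser can only be expected to reach a *stationary* point set, at which the gradient of $M^2$ vanishes. Chen et al. [1, Theorem 3.4] discovered that stationarity improves (1) to
$$|\mu_n(f)-\mu(f)|\le|f|_n\,M=o(M)\qquad\text{as }M\to0.\tag{2}$$
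Here $|f|_n$ is the distance from $f$ to the span of the constants and the kernel derivatives at the nodes. Their proof that $|f|_n\to0$ is a density argument and yields no rate. We know of no later work that supplies one. This leaves a basic question:

*How much faster than the MMD does the integration error of stationary points decay?*

**Our Contributions:** Our first main result (Theorem 3.3) is that stationarity doubles the order of convergence. For Matérn kernels, every target and every stationary point set,
$$|\mu_n(f)-\mu(f)|\le C_f\,M^2\tag{3}$$
on a dense class of integrands. For Gaussian and inverse multiquadric kernels, the same holds with exponent $2-\varepsilon$. The $o(M)$ conclusion follows by approximation. No estimate of $|f|_n$ could give (3); see Remark 3.8.

Our second main result (Theorem 3.6) relates the exponent to the smoothness of $f$ when $\mu$ has a smooth positive density. With $s$ denoting the Sobolev order of the Matérn kernel, the exponents are as follows, up to a logarithm at the two transition values of $t$.

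| Kernel | Integrand | Exponent of $M$ |
|---|---|---|
| Matérn | Hölder class $C^t$, $t>s$ | $\min\{t/s,\,2\}$ |
| Matérn | Sobolev class $H^t$, $t>s$ | $\min\{(2t+d)/(2s+d),\,2\}$ |
| Matérn | $k(y,\cdot)$ | $4s/(2s+d)$ |
| Inverse multiquadric | $k(y,\cdot)$ | $3/2-\varepsilon$ |
| Gaussian | $k(y,\cdot)$ | $5/4-\varepsilon$ |

On the torus these rates hold as they stand. On $\mathbb R^d$ they hold for localised integrands, after subtraction of a term governed by one computable number. Theorem 3.7 shows that none of these exponents can be raised (beyond the $\varepsilon$) and that the subtraction is necessary. Finally, (3) tolerates approximate stationarity, which gives a guarantee for finitely many steps of gradient descent (Corollary 4.1).

## 2 Related Work

**Super-Convergence:** Kernel interpolation converges at twice its usual order for functions in the range of the kernel integral operator [2]. Intermediate rates and saturation are studied in [3, 4]. These results rest on orthogonal projection and transfer to quadrature with optimal weights. Equal-weight rules are not projections, and for them the closest result is (2).

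**Minimum and Stationary MMD Points:** Bounds on the smallest possible MMD in terms of $n$ appear in [5, 6], and kernel thinning [7] constructs point sets with small MMD. Gradient flows and their critical points are analysed in [8, 9], and the landscape of the weighted problem in [10]. These works concern the size of the MMD. Our bounds convert that size into a smaller integration error.

**Commutator Estimates:** The identity behind our first theorem is a zero-temperature form of the transport, or loop equation, method for Coulomb gases [11]. Bounds on the resulting quadratic form by the energy are called commutator estimates [11, 12, 13]. They are used for energy-distance flows in [9], and localised versions for Coulomb and super-Coulomb kernels appear in [14]. Our Lemma 3.2 is an elementary Matérn version, for which we claim no novelty.

For smooth kernels, commutator estimates require a smooth vector field [15]. To reach sharp integrand classes despite this, we combine them with a local bound for functions with scattered zeros, in the spirit of [16, 17].

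In summary, the tools have precedents. To our knowledge, the rates for stationary MMD points, the rank-one obstruction and the matching lower bounds are new.

## 3 Integration Error of Stationary MMD Points

This section proves the quadratic bound, refines it according to smoothness, and states the lower bounds. The longer proofs are in Appendix A.

**Set-Up and Notation:** The domain $\Omega$ is $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and $\mathcal X=\operatorname{supp}\mu$. We write $\hat F(\xi)=\int_\Omega e^{-i\xi\cdot x}F(x)\,dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Integrals over frequencies include the factor $(2\pi)^{-d}$, and on the torus they are sums over $\mathbb Z^d$. With $(\Delta_j)_{j\ge0}$ the usual Littlewood–Paley projections, the Sobolev and Hölder–Zygmund norms are
$$\|F\|_{H^t}^2=\int\langle\xi\rangle^{2t}|\hat F|^2\,d\xi,\qquad\|F\|_{C^t}=\sup_j2^{jt}\|\Delta_jF\|_\infty .$$
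We use standard facts on these spaces and on Besov spaces from [18]. The positive constants $C,c$ never depend on $n$ or on the nodes. Nodes may coincide.

The kernel is $k(x,y)=K(x-y)$, with spectral density $m=\hat K$.

**Assumption 1 (Kernel).** The function $m$ is even, positive and integrable, and one of the following holds.

- **(S)** $m(\xi)=\langle\xi\rangle^{-2s}$ with $s>d/2+1$.
- **(E)** $m$ is bounded away from zero on bounded sets, and $\log m(\xi)\sim-\lambda|\xi|^p$ as $|\xi|\to\infty$, for some $\lambda>0$ and $p\ge1$.

Up to scaling, (S) consists of exactly the Matérn kernels that meet the differentiability assumption of [1]. In this case $\mathcal H=H^s$. Case (E) contains the Gaussian kernel ($p=2$) and the inverse multiquadrics ($p=1$).

Put $\sigma=\mu_n-\mu$, so that $\sigma(f)$ is the integration error. The *witness function* $g=K*\sigma$ satisfies
$$\sigma(f)=\langle f,g\rangle_{\mathcal H},\qquad M^2=\|g\|_{\mathcal H}^2=\int m|\hat\sigma|^2\,d\xi,\qquad\nabla_{x_i}M^2=\tfrac2n\nabla g(x_i).$$
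The nodes are therefore stationary exactly when the residual $R=(\int|\nabla g|^2d\mu_n)^{1/2}$ is zero.

For a bounded continuous vector field $v$, define
$$\mathcal Av=\int v(y)\cdot\nabla_1k(y,\cdot)\,d\mu(y)\in\mathcal H .$$
Then $\langle\mathcal Av,h\rangle_{\mathcal H}=\int v\cdot\nabla h\,d\mu$ for all $h\in\mathcal H$. The starting point is that, at stationarity, the error on $\mathcal Av$ is a quadratic function of $\sigma$.

**Proposition 3.1 (Error identity).** *For every point set,*
$$\sigma(\mathcal Av)=\int v\cdot\nabla g\,d\mu_n-\int v\cdot\nabla(K*\sigma)\,d\sigma .$$
*The first term has absolute value at most $\|v\|_\infty R$.*

*Proof.* We have $\sigma(\mathcal Av)=\langle\mathcal Av,g\rangle_{\mathcal H}=\int v\cdot\nabla g\,d\mu$. Substitute $\mu=\mu_n-\sigma$. The bound is the Cauchy–Schwarz inequality. ∎

Inequality (1) does not control the second term, because differentiation is unbounded on $\mathcal H$. In case (S), the oddness of $\nabla K$ recovers the lost derivative. Write $[v]_s=\int\langle\xi\rangle^s|\hat v|\,d\xi$.

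**Lemma 3.2 (Commutator estimate).** *Let $s>d/2+1$, and let $a\in C^1(\mathbb R^d)$ be real and even with $|a|+\langle\xi\rangle|\nabla a|\le\Lambda\langle\xi\rangle^{-2s}$. Let $\hat P=a$. For every finite signed measure $\tau$,*
$$\Big|\int v\cdot\nabla(P*\tau)\,d\tau\Big|\le C_s\Lambda\,[v]_s\,\|\tau\|_{H^{-s}}^2 .$$

*Proof.* Put $b(\xi)=\xi a(\xi)$. The integral equals
$$i\iint\hat v(\eta)\cdot b(\xi)\,\hat\tau(\xi)\hat\tau(-\xi-\eta)\,d\xi\,d\eta,$$
which converges absolutely. Since $b$ is odd, the substitution $\xi\mapsto-\xi-\eta$ lets us replace $b(\xi)$ by $\frac12(b(\xi)-b(\xi+\eta))$. By Cauchy–Schwarz in $\xi$, it suffices to show that
$$|b(\xi)-b(\xi+\eta)|\le C_s\Lambda\langle\eta\rangle^s\langle\xi\rangle^{-s}\langle\xi+\eta\rangle^{-s}.$$
By symmetry, assume $|\xi|\le|\xi+\eta|$. If $|\eta|\le\langle\xi\rangle/2$, the mean value theorem bounds the left side by $C_s\Lambda|\eta|\langle\xi\rangle^{-2s}$, and $\langle\xi+\eta\rangle\le\frac32\langle\xi\rangle$. Otherwise the left side is at most $2\Lambda\langle\xi\rangle^{1-2s}\le2\Lambda\langle\xi\rangle^{-s}$, and $\langle\xi+\eta\rangle\le3|\eta|$. Both cases give the claim. ∎

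Following [1], let $\mathcal G_{\mathcal X}$ be the span of the functions $\partial_\ell k(x,\cdot)$ with $x\in\mathcal X$ and $1\le\ell\le d$. For a closed set $Q$, let $\mathcal H_Q$ be the closed span of $\{k(y,\cdot):y\in Q\}$.

**Theorem 3.3 (Quadratic super-convergence).** *Let $\mu$ be any probability distribution, and let the nodes be arbitrary.*

*(a) In case (S),*
$$|\sigma(\mathcal Av)|\le C_s[v]_s\,M^2+\|v\|_\infty R .$$

*(b) In case (E), let $0<\varepsilon<1$, and let $v\in L^2$ have $\hat v$ supported in $\{|\xi|\le B\}$. Then*
$$|\sigma(\mathcal Av)|\le C_{k,B,\varepsilon}\|v\|_2\,M^{2-\varepsilon}+\|v\|_\infty R .$$

*(c) The functions $\mathcal Av$ with band-limited $v\in L^2$ are dense in $\overline{\mathcal G_{\mathcal X}}$.*

*In particular, stationary point sets have error $O(M^2)$, respectively $O(M^{2-\varepsilon})$, on this dense subspace.*

*Proof.* Part (a) is Proposition 3.1 combined with Lemma 3.2.

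For (b), choose $\lambda'>\lambda$ with $(1-\varepsilon)\lambda'<\lambda$. The two bounds of Lemma A.1 give
$$\Big|\int v\cdot\nabla g\,d\sigma\Big|\le\int|\xi|\,m\,|\hat\sigma|\,|\widehat{v\sigma}(-\xi)|\,d\xi\le C\|v\|_2M^{1-\varepsilon}\int|\xi|\,m\,|\hat\sigma|\,e^{(1-\varepsilon)\lambda'|\xi|^p/2}\,d\xi\le C\|v\|_2M^{2-\varepsilon}.$$
Now apply Proposition 3.1.

For (c), a function $h\in\mathcal H$ is orthogonal to all these $\mathcal Av$ exactly when the finite vector measure $(\nabla h)\mu$ has zero Fourier transform. As $\nabla h$ is continuous, this means that $\nabla h=0$ on $\mathcal X$, that is, $h\perp\mathcal G_{\mathcal X}$. ∎

**Remark 3.4 (Recovering the little-o bound).** In case (S), stationary nodes satisfy, for every $f\in\mathcal H$,
$$|\sigma(f)|\le M\,\inf_v\big\{\|f-\mathcal Av\|_{\mathcal H}+C_s[v]_sM\big\}.$$
Case (E) is analogous. Unlike $|f|_n$, the infimum depends on the nodes only through $M$. It tends to zero with $M$ for every $f\in\overline{\mathcal G_{\mathcal X}}$, which is the space on which the proof of (2) operates.

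Suppose, as in [1], that $\mathcal X$ is connected by piecewise $C^1$ paths. A function orthogonal to $\mathcal G_{\mathcal X}$ is then constant on $\mathcal X$. Hence $\overline{\mathcal G_{\mathcal X}}\supseteq\mathcal H_{\mathcal X}$ unless some $e\in\mathcal H$ equals one on $\mathcal X$. In that event it contains $\mathcal H_{\mathcal X}\cap e^\perp$, and $e$ is integrated exactly when the nodes lie in $\mathcal X$.

We next replace the condition $f=\mathcal Av$ by ordinary smoothness.

**Assumption 2 (Density).** On a connected open set $U\subseteq\Omega$, the target has a positive $C^\infty$ density $\rho$. On the torus, $U=\mathbb T^d$.

Nothing is assumed outside $U$. Gaussian mixtures qualify, as do uniform distributions on bounded domains.

Fix a compact set $Q\subset U$ and a function $\omega\in C_c^\infty(U)$ with integral one. Define the *offset*
$$c_n=\int\omega g\,dx .$$
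It does not depend on the integrand, and $|c_n|\le CM$. On the torus we take $Q=\mathbb T^d$ and $\omega$ constant, so that $\mathcal H_Q=\mathcal H$ and $c_n=0$.

The space $\mathcal H_Q$ contains $K*\tau$ for every finite signed measure $\tau$ on $Q$. In case (S) with integer $s$ the inner product is local, so $\mathcal H_Q$ also contains every $f\in H^s$ supported in the interior of $Q$.

The key estimate, proved in Appendix A.3, is that $g-c_n$ has size $M^2$ at every scale.

**Proposition 3.5 (Flatness of the witness function).** *Assume (S) and Assumption 2, and let the nodes be stationary. For each $\chi\in C_c^\infty(U)$,*
$$\sup_{j\ge0}\big\|\Delta_j\big(\chi\,(g-c_n)\big)\big\|_1\le CM^2 .$$

**Theorem 3.6 (Rates in terms of smoothness).** *Let Assumptions 1 and 2 hold, and let the nodes be stationary.*

*(a) In case (S), for $t>s$ and $f\in\mathcal H_Q$,*
$$\Big|\sigma(f)-c_n\int f\,dx\Big|\le C\begin{cases}\|f\|_{C^t}\,M^{\min\{t/s,\,2\}},&t\ne2s,\\[2pt]\|f\|_{H^t}\,M^{\min\{(2t+d)/(2s+d),\,2\}},&t\ne2s+d/2,\end{cases}$$
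*with $C$ independent of $f$. At the excluded values of $t$, the power of $M$ is replaced by $M^2\log(2+1/M)$.*

*(b) For every $\varepsilon>0$,*
$$\sup_{y\in Q}\big|\sigma(k(y,\cdot))-c_n\big|\le C\begin{cases}M^{4s/(2s+d)}&\text{in case (S)},\\ M^{1+2^{-p}-\varepsilon}&\text{in case (E)}.\end{cases}$$

*Proof.* Case (E) is treated in Appendix A.4, so assume (S). Choose $\chi\in C_c^\infty(U)$ equal to one near $Q$, and put $G=\chi(g-c_n)$. The identity
$$\sigma(f)-c_n\langle f,\chi\rangle_{\mathcal H}=\langle f,G\rangle_{\mathcal H}$$
holds for $f=k(y,\cdot)$ with $y\in Q$, and hence for all $f\in\mathcal H_Q$. For such $f$, the distribution $u=(1-\Delta)^sf$ is supported in $Q$. Away from the origin, $K$ and its derivatives decay exponentially. So $f=K*u$ is integrable, and $\int f=\hat u(0)=u(\chi)=\langle f,\chi\rangle_{\mathcal H}$. It remains to bound $\langle f,G\rangle_{\mathcal H}$.

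We have $\|G\|_{H^s}\le CM$. As $G$ is supported in a fixed compact set, also $\|G\|_{B^s_{1,\infty}}\le CM$. Proposition 3.5 and Bernstein's inequality now give
$$\begin{aligned}\|\Delta_jG\|_1&\le C\min\{M^2,\ 2^{-js}M\},\\ \|\Delta_jG\|_2&\le C\min\{2^{jd/2}M^2,\ 2^{-js}M\},\\ \|\Delta_jG\|_\infty&\le C\min\{2^{jd}M^2,\ 2^{-j(s-d/2)}M\}.\end{aligned}$$
Expand $\langle f,G\rangle_{\mathcal H}=\sum_{|j-l|\le1}\int(1-\Delta)^s\Delta_lf\cdot\Delta_jG$. Its absolute value is bounded by each of
$$C\|f\|_{C^t}\sum_j2^{j(2s-t)}\|\Delta_jG\|_1\qquad\text{and}\qquad C\|f\|_{H^t}\sum_j2^{j(2s-t)}\|\Delta_jG\|_2 .$$
Split the first sum at $2^j=M^{-1/s}$ and the second at $2^j=M^{-2/(2s+d)}$. Summing the geometric series proves (a).

For (b), note that $\sigma(k(y,\cdot))-c_n=G(y)$ on $Q$. Split $\sum_j\|\Delta_jG\|_\infty$ at $2^j=M^{-2/(2s+d)}$. ∎

The matching lower bounds are proved in Appendix A.5. Each holds along a sequence of stationary point sets with $M\to0$.

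**Theorem 3.7 (Optimality).**

*(a) Let $\mu$ be uniform on $\mathbb T^d$. In case (S), no exponent in Theorem 3.6 can be increased, and some fixed trigonometric polynomial has error at least $cM^2$. In case (E) with $d=1$, Theorem 3.6(b) fails for every exponent larger than $1+2^{-p}$.*

*(b) Assume (S), and let $\mu$ be uniform on $[-1,1]\subset\mathbb R$. There are $v\in C_c^\infty(\mathbb R)$ and stationary point sets such that*
$$\sigma(\mathcal Av)=-\big(s-\tfrac12+o(1)\big)M^2 .$$

*(c) Assume (S) on $\mathbb R$. Let $\alpha:[0,\infty)\to[0,\infty)$ be continuous with $\alpha(0)=0$. There are a target with an everywhere positive Schwartz density and stationary point sets such that $\sigma(k(0,\cdot))\ge\alpha(M)M$.*

**Remark 3.8 (Inequality (2) cannot give exponent two).** Take $L$ equispaced nodes and the uniform target on $\mathbb T$. In case (S), $M\asymp L^{-s}$. The function
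$$h(x)=\cos x-\frac{\cos((L+1)x)}{L+1}$$
has mean zero, and $h'$ vanishes at the nodes. It is thus orthogonal to the space that defines $|\cdot|_n$. For $f=\cos$ we get $|f|_n\ge\langle f,h\rangle_{\mathcal H}/\|h\|_{\mathcal H}\ge cL^{1-s}$. Hence $|f|_nM\ge cM^{2-1/s}$.

**Remark 3.9 (The offset).** In case (S) on $\mathbb R$, there is a dichotomy for $f\in\mathcal H_Q\cap C^t$ with $t>2s$.

- If $\int f\,dx=0$, the error is $O(M^2)$.
- If $\int f\,dx\ne0$, no rate better than $o(M)$ holds for all smooth positive targets.

To see the second claim, take $\alpha(M)\ge1/\log(2+1/M)$ in Theorem 3.7(c). Theorem 3.6 gives first $c_n\ge c\,\alpha(M)M$, and then $|\sigma(f)|\ge c\,\alpha(M)M$ for small $M$.

The offset is easily removed. For integer $s$ and any $f\in C_c^\infty(U)$, the estimator $\mu_n(f)-c_n\mu_n(f/\rho)$ has error $\sigma(f)-c_n\int f\,dx-c_n\sigma(f/\rho)=O(M^2)$.

## 4 Computing Points with Quadratic Error

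Theorem 3.3 needs only a small residual, which noise-free gradient descent provides. Let $\kappa=\int|\xi|^2m\,d\xi$ and $0<\gamma\le1/(3\kappa)$. Iterate
$$x_i^{(l+1)}=x_i^{(l)}-\gamma\nabla g^{(l)}\big(x_i^{(l)}\big),$$
where $g^{(l)}$ is the current witness function. Write $M_l$ and $R_l$ for the MMD and the residual at step $l$.

**Corollary 4.1.** *Let $\mu$ be arbitrary, and let $f=\mathcal Av$ with $v$ as in Theorem 3.3. Among the iterates $l=0,\dots,T-1$, return the one with the smallest residual. In case (S),*
$$|\sigma(f)|\le C_s[v]_sM_0^2+\frac{\|v\|_\infty M_0}{\sqrt{\gamma T}} .$$
*In case (E), the first term is replaced by $C\|v\|_2M_0^{2-\varepsilon}$.*

*Proof.* Move the nodes along straight lines with velocities $u_i$. The second derivative of $M^2/2$ is
$$\frac1n\sum_iu_i^\top\nabla^2g(x_i)u_i+\Big\|\frac1n\sum_iu_i\cdot\nabla_1k(x_i,\cdot)\Big\|_{\mathcal H}^2\le\frac{3\kappa}n\sum_i|u_i|^2,$$
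because $|\hat\sigma|\le2$. Therefore
$$M_{l+1}^2\le M_l^2-(2\gamma-3\kappa\gamma^2)R_l^2\le M_l^2-\gamma R_l^2 .$$
It follows that $M_l\le M_0$ and $\min_{l<T}R_l^2\le M_0^2/(\gamma T)$. Apply Theorem 3.3. ∎

Independent initial samples from $\mu$ have $\mathbb EM_0^2\le K(0)/n$. With $T=n$, the expected error is thus $O(n^{-1})$ in case (S) and $O(n^{-1+\varepsilon})$ in case (E), in any dimension. The rate stated in [1] is $o_P(n^{-1/2})$. It uses fewer iterations, but assumes a gradient dominance inequality along the trajectory.

If $M_0=O(n^{-1}\log^bn)$, as kernel thinning provides for the Gaussian kernel and compactly supported targets [7], then $T=n^2$ gives error $O(n^{-2+\varepsilon})$. Chen et al. expected that stationarity would improve only the logarithmic factor in this situation. On our dense class it improves the power of $n$.

## 5 Discussion

Stationarity squares the MMD bound on a dense class of integrands. For Matérn kernels, the exponent grows linearly with smoothness and saturates at two. On $\mathbb R^d$ a single offset can hide this gain. This may be why the experiments in [1] show only a small improvement for $k(0,\cdot)$, with slope $-1.39$ against $-1.35$ for the MMD. We have not tested this explanation numerically.

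Our rates use translation invariance, whereas (2) does not. In case (E), we do not know whether $\varepsilon$ can be removed or whether exponent two is optimal for a fixed smooth target. Some of our extremal examples have repeated nodes, so better exponents may hold for well-separated configurations.

## Appendix A: Remaining Proofs

Appendix A.1 collects preliminary results. Appendices A.2 and A.3 prove Proposition 3.5, Appendix A.4 completes Theorem 3.6, and Appendix A.5 proves Theorem 3.7. We write $B_r$ for the ball of radius $r$ about the origin, and $\psi_r=r^{-d}\psi(\cdot/r)$.

### A.1 Preliminary Results

We use a classical fact. If $V$ is open and connected, every function in $C_c^\infty(V)$ with zero integral is the divergence of a vector field in $C_c^\infty(V)$.

**Lemma A.1.** *Assume (E). Let $\lambda''<\lambda<\lambda'$ and $0\le\theta\le1$. If $\zeta\in L^2$ has $\hat\zeta$ supported in $\{|\xi|\le B\}$, then*
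$$|\widehat{\zeta\sigma}(\xi)|\le C\|\zeta\|_2\,M^\theta e^{\theta\lambda'|\xi|^p/2},\qquad\int|\xi|\,m\,|\hat\sigma|\,e^{\lambda''|\xi|^p/2}\,d\xi\le CM .$$
*The constants depend only on $k$, $B$, $\lambda'$ and $\lambda''$.*

*Proof.* We have $|\hat\sigma|\le2$, and $m(\eta)\ge ce^{-\lambda'|\xi|^p}$ whenever $|\eta-\xi|\le B$. Therefore
$$\int_{|\eta-\xi|\le B}|\hat\sigma(\eta)|^2d\eta\le C\min\{1,M^2e^{\lambda'|\xi|^p}\}\le CM^{2\theta}e^{\theta\lambda'|\xi|^p}.$$
Cauchy–Schwarz applied to $\hat\zeta*\hat\sigma$ gives the first bound. The integral in the second is at most $M(\int|\xi|^2m\,e^{\lambda''|\xi|^p}d\xi)^{1/2}$, and the last integral is finite. ∎

### A.2 Statement and Proof of Lemma A.2

**Lemma A.2 (One scale).** *Assume (S) and Assumption 2, and let the nodes be stationary. Let $N\ge s+1$ be an integer, and let $\psi\in C_c^\infty(B_1)$ annihilate polynomials of degree less than $N$. Let $Q'$ be a compact set whose closed $r_0$-neighbourhood lies in $U$, where $r_0\le1$. Then*
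$$\int_{Q'}|\psi_r*g|\,dx\le CM^2\qquad\text{uniformly in }0<r\le r_0 .$$

The proof distinguishes two kinds of location. Near a hole in the point set, the local discrepancy is bounded below, so a linear bound is already a quadratic one. Elsewhere the zeros of $\nabla g$ are dense enough to localise the commutator estimate.

*Proof.* All constants below are independent of $r$.

*Step 1: rescaling.* Define $\tilde\sigma(F)=r^{-d}\sigma(F(\cdot/r))$, and define $\tilde\mu$ in the same way. Put $\tilde g(z)=r^{-2s}g(rz)$ and $m_r(\xi)=(r^2+|\xi|^2)^{-s}$. Then $\tilde\mu$ has density $\rho(rz)$ on $U/r$, and $\nabla\tilde g$ vanishes at the rescaled nodes. Moreover,
$$\hat{\tilde g}=m_r\hat{\tilde\sigma},\qquad\tilde M^2:=\int m_r|\hat{\tilde\sigma}|^2d\xi=r^{-2s-d}M^2 .$$
The claim becomes $\int_{Q'/r}|\psi*\tilde g|\,dz\le C\tilde M^2$.

In the case of the torus, we regard these objects as periodic on $\mathbb R^d$. Integrals in $z$ are then over one period, and $d\xi$ is $(r/2\pi)^d$ times counting measure on $r\mathbb Z^d$. The kernel $P$ and the local quantities below are always defined on $\mathbb R^d$.

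*Step 2: splitting the kernel.* Fix a radial $\Theta\in C_c^\infty(B_1)$ equal to one near the origin. Let $\hat P_0=(1-\Theta)m_r$. For every multi-index $\beta$, we have $|\partial^\beta\hat P_0|\le C_\beta\langle\xi\rangle^{-2s-|\beta|}$. Integration by parts shows that $(1-\Theta)P_0$ is a Schwartz function, with seminorms bounded independently of $r$. The same is true of its Fourier transform $S$.

The kernel $P=\Theta P_0$ is thus supported in $B_1$, and $\hat P=\hat P_0-S$ satisfies the hypothesis of Lemma 3.2 with a uniform $\Lambda$. Write
$$\tilde g=g^\sharp+g^\flat,\qquad g^\sharp=P*\tilde\sigma,\qquad\widehat{g^\flat}=(\Theta m_r+S)\hat{\tilde\sigma}.$$
The function $g^\flat$ is smooth.

*Step 3: local norms.* Fix $\chi_0\in C_c^\infty(B_3)$ equal to one on $B_2$. Define
$$\tau_z=\chi_0(\cdot-z)\tilde\sigma,\qquad A(z)=\|\tau_z\|_{H^{-s}(\mathbb R^d)},\qquad D(z)=\sup_{z+B_1}|\nabla^Ng^\flat| .$$
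Plancherel's theorem in $z$ and the inequality $\langle\eta\rangle^{-1}\le\sqrt2\,\langle\eta-\xi\rangle\langle\xi\rangle^{-1}$ give
$$\int A^2dz=\int\Big(\int_{\mathbb R^d}\langle\eta\rangle^{-2s}|\hat\chi_0(\eta-\xi)|^2d\eta\Big)|\hat{\tilde\sigma}(\xi)|^2d\xi\le C\tilde M^2,$$
since $\langle\xi\rangle^{-2s}\le m_r$. The Sobolev embedding on unit balls gives
$$\int D^2dz\le C\int|\xi|^{2N}\langle\xi\rangle^{2d}|\Theta m_r+S|^2|\hat{\tilde\sigma}|^2d\xi\le C\tilde M^2,$$
since $|\xi|^{2N}m_r\le1$ on $B_1$ and $S$ decays rapidly. It therefore suffices to prove that
$$|\psi*\tilde g(z)|\le CA(z)\big(A(z)+D(z)\big)\qquad\text{for }z\in Q'/r.\tag{4}$$

Fix such a $z$, and write $V=z+B_1$, $A=A(z)$ and $D=D(z)$. On $V$ we have $g^\sharp=P*\tau_z$. As $2s-2>d$, Cauchy–Schwarz in frequency gives
$$\sup_V\big(|g^\sharp|+|\nabla g^\sharp|\big)\le CA.\tag{5}$$
For smooth $F$, put $\|F\|_V=\sum_{l=0}^{N-1}\sup_V|\nabla^lF|$. The interpolation inequality on a unit ball states that
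$$\|F\|_V\le C_0\big(\sup_V|F|+\sup_V|\nabla^{N-1}F|\big)\tag{6}$$
for some $C_0\ge1$. Set $\delta=1/(4C_0)$.

*Step 4: some ball of radius $\delta$ in $V$ contains no node.* Test $\tau_z$ against a translate of a fixed non-negative bump, supported in this ball. The density of $\tilde\mu$ is bounded below there, so $A\ge c$. By (5), Taylor's theorem and the vanishing moments of $\psi$, we have $|\psi*\tilde g(z)|\le C(A+D)$. Together these imply (4).

*Step 5: every such ball contains a node.* Each point of $V$ is then within $2\delta$ of a node in $V$. At these nodes $\nabla g^\flat=-\nabla g^\sharp$, so (5) gives
$$\sup_V|\nabla g^\flat|\le CA+2\delta\|\nabla g^\flat\|_V .$$
Inserting this in (6) with $F=\nabla g^\flat$ yields
$$\|\nabla g^\flat\|_V\le C(A+D).\tag{7}$$

Write $\psi=\operatorname{div}w$ with $w\in C_c^\infty(B_1)$, and put $v(y)=w(z-y)/\rho(ry)$. This field is supported in $V$, and each of its derivatives is bounded uniformly in $z$ and $r$. By stationarity,
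$$\psi*\tilde g(z)=\int v\cdot\nabla\tilde g\,d\tilde\mu=-\int v\cdot\nabla(P*\tau_z)\,d\tau_z-\int v\cdot\nabla g^\flat\,d\tau_z .$$
Lemma 3.2 bounds the first term by $CA^2$. The second is bounded by $A\|v\cdot\nabla g^\flat\|_{H^s}$, which is at most $CA(A+D)$ by (7), because $N-1\ge s$. This proves (4). ∎

### A.3 Proof of Proposition 3.5

Choose a connected finite union of closed balls $Q'\subset U$ whose interior contains $\operatorname{supp}\chi$. On the torus, take $Q'=\mathbb T^d$. Choose $r_0$ as in Lemma A.2, small enough that $Q'$ contains the $2r_0$-neighbourhood of $\operatorname{supp}\chi$.

Let $\varphi\in C_c^\infty(B_1)$ have integral one and vanishing moments of orders $1,\dots,N-1$. Then $\psi=\varphi_{1/2}-\varphi$ is admissible in Lemma A.2.

We first show that
$$\sup_{Q'}|\varphi_{r_0}*g-c_n|\le CM^2.\tag{8}$$
Fix $x_0\in Q'$, and write $\varphi_{r_0}(x_0-\cdot)-\omega=\operatorname{div}w$ with $w\in C_c^\infty(U)$. Then, for $x\in Q'$,
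$$\varphi_{r_0}*g(x_0)-c_n=-\sigma\big(\mathcal A(w/\rho)\big),\qquad\partial_\ell(\varphi_{r_0}*g)(x)=\sigma\big(\mathcal A(e_\ell\,\varphi_{r_0}(x-\cdot)/\rho)\big),$$
where $e_\ell$ is a coordinate vector. Both are $O(M^2)$ by Theorem 3.3(a), uniformly in $x$. Integrating along paths of bounded length in $Q'$ gives (8).

We now use a local reproducing formula of the kind in [19]. Put $r_j=2^{-j}r_0$ and
$$\Phi=3\varphi-2\varphi*\varphi,\qquad\Psi=3(\varphi_{1/2}+\varphi)-2(\varphi_{1/2}*\varphi_{1/2}+\varphi_{1/2}*\varphi+\varphi*\varphi).$$
Both functions are supported in $B_2$, and $\int\Psi=0$. The functions $(\Phi*\varphi)_{r_j}$ form an approximate identity, and their successive differences are $(\Psi*\psi)_{r_j}$. Hence, on $\operatorname{supp}\chi$, the function $g-c_n$ coincides with
$$G_1=\Phi_{r_0}*\big(1_{Q'}(\varphi_{r_0}*g-c_n)\big)+\sum_{j\ge0}\Psi_{r_j}*\big(1_{Q'}(\psi_{r_j}*g)\big).$$
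The series converges uniformly and in $L^1$, because $g$ is Lipschitz.

Since $\Psi$ is smooth with zero mean, $\|\Delta_l\Psi_{r_j}\|_1\le C2^{-|j-l|}$. Lemma A.2 and (8) therefore give $\sup_l\|\Delta_lG_1\|_1\le CM^2$. This supremum is the norm of $B^0_{1,\infty}$, on which multiplication by $\chi$ is bounded [18]. As $\chi G_1=\chi(g-c_n)$, the proof is complete. ∎

### A.4 Proof of Theorem 3.6(b) in Case (E)

Choose a smooth connected open set $V$ that contains $Q\cup\operatorname{supp}\omega$ and has compact closure in $U$. Choose a band-limited $\zeta\in L^2$ with $\zeta\ge0$ everywhere and $\zeta\ge1$ on $V$. The square of a suitably dilated band-limited Schwartz function will do. On the torus, take $V=\mathbb T^d$ and $\zeta=1$.

Let $0<\theta<2^{1-p}$, and choose $\lambda'>\lambda$ such that $\lambda''=2^{p-1}\theta\lambda'<\lambda$. The function $\zeta|\nabla g|^2$ vanishes at the nodes. Lemma A.1 and the inequality $|\xi+\eta|^p\le2^{p-1}(|\xi|^p+|\eta|^p)$ give
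$$\begin{aligned}\int\zeta|\nabla g|^2d\mu=-\sigma(\zeta|\nabla g|^2)&\le\iint|\xi||\eta|\,|\hat g(\xi)||\hat g(\eta)|\,|\widehat{\zeta\sigma}(-\xi-\eta)|\,d\xi\,d\eta\\&\le CM^\theta\Big(\int|\xi|\,m\,|\hat\sigma|\,e^{\lambda''|\xi|^p/2}d\xi\Big)^2\le CM^{2+\theta}.\end{aligned}$$
By Poincaré's inequality, $\|g-c_n\|_{L^2(V)}\le CM^{1+\theta/2}$.

All moments of $m$ are finite, so $\|g-c_n\|_{H^l(V)}\le C_lM$ for every $l$. For $l>d/2$, the Gagliardo–Nirenberg inequality yields
$$\sup_V|g-c_n|\le CM^{1+(\theta/2)(1-d/(2l))}.$$
Take $\theta$ close to $2^{1-p}$ and $l$ large, and recall that $g(y)=\sigma(k(y,\cdot))$. ∎

### A.5 Proof of Theorem 3.7

**Part (a), Hölder classes.** The grid $(2\pi/L)\mathbb Z^d$ is stationary, because $g$ is even about each node. It has $M\asymp L^{-s}$. The function $L^{-t}\cos(Lx_1)$ has bounded $C^t$ norm and error $L^{-t}\asymp M^{t/s}$.

**Part (a), Sobolev classes and kernel sections.** For an integer $L\ge1$, put $r=1/L$ and $a=(2L+1)^{-d}$. Let $\nu$ minimise the MMD to $\mu$ over the compact convex set of probability measures with $\nu\ge a\delta_0$.

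The measure $\nu$ is a limit in MMD of stationary point sets. To see this, let $n$ be a multiple of $1/a$, fix $an$ nodes at the origin, and minimise over the others. The free nodes are stationary. So are the fixed ones, because $\sum_i\nabla g(x_i)=0$ when $\mu$ is uniform. As $n\to\infty$, the minimal values tend to $\mathrm{MMD}(\mu,\nu)$, as one sees by sampling the free nodes from $(\nu-a\delta_0)/(1-a)$. The projection inequality
$$\mathrm{MMD}^2(\nu,\mu_n)\le\mathrm{MMD}^2(\mu,\mu_n)-\mathrm{MMD}^2(\mu,\nu)$$
then gives $\mu_n\to\nu$. It thus suffices to prove the lower bounds for $\sigma=\nu-\mu$, and Theorem 3.6(b) also holds for this $\sigma$.

Let $D_L(x)=(2\pi)^{-d}\sum_{|\xi|_\infty\le L}e^{i\xi\cdot x}$. Since $a|D_L|\le(2\pi)^{-d}$, the measure $\mu+a(\delta_0-D_L\,dx)$ is a competitor for $\nu$. Consequently,
$$M^2\le Ca^2\sum_{|\xi|_\infty>L}\langle\xi\rangle^{-2s}\le Cr^{2s+d}.$$

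Fix $\beta\in C_c^\infty(B_1)$ with $0\le\beta\le1=\beta(0)$, and put $b=\beta(\cdot/r)$. Then
$$\sigma(b)\ge(3^{-d}-\pi^{-d})r^d,\qquad\|b\|_{H^t}\le Cr^{d/2-t}.$$
Hence $\sigma(b)/\|b\|_{H^t}\ge cr^{t+d/2}\ge cM^{(2t+d)/(2s+d)}$.

As $2s>d+1$, the derivatives of $(r^2+|\xi|^2)^s\hat\beta(\xi)$ up to order $d+1$ are bounded in $L^1(\mathbb R^d)$, uniformly in $r$. Fourier inversion and periodisation give
$$|(1-\Delta)^sb(x)|\le Cr^{-2s}(1+|x|/r)^{-d-1}\qquad\text{on }[-\pi,\pi]^d.\tag{9}$$
Since $\sigma(b)=\int g\,(1-\Delta)^sb\,dx$, we obtain $\|g\|_\infty\ge cr^{2s}\ge cM^{4s/(2s+d)}$.

**Part (a), saturation.** In the same example, put $W=g-\min g\ge0$. First-order optimality of $\nu$ shows that $W=0$ almost everywhere with respect to $\nu-a\delta_0$. Thus $0\le M^2=\sigma(W)=aW(0)-\mu(W)$. By Theorem 3.6(b),
$$\mu(W)\le2a\|g\|_\infty\le Cr^{2s+d}.$$
Also $\min g\le0$, because $\int g\,dx=0$. Hence
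$$cr^d\le\sigma(b)=\int W(1-\Delta)^sb\,dx+(\min g)\int b\,dx\le\int W(1-\Delta)^sb\,dx .$$

The measures $r^{-2s-d}W\,dx$ therefore have bounded mass, and by (9) they give $(1+|x|/r)^{-d-1}$ an integral of at least $c$. Along a subsequence they converge weakly to a measure with an atom at the origin. That measure is not a multiple of Lebesgue measure, so it has a non-zero Fourier coefficient at some $\xi\ne0$.

Along this subsequence, $m(\xi)|\hat\sigma(\xi)|=|\hat W(\xi)|\ge cr^{2s+d}\ge cM^2$. So one of $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ has error at least $cM^2$ along a further subsequence.

**Part (a), case (E).** For large $L$, choose a rational $\delta$ with
$$\tfrac12\le\delta\sqrt{m(L)/m(2L)}\le1 .$$
By repeating nodes, give the point $\pi j/L$ mass $(1+(-1)^j\delta)/(2L)$, for $0\le j<2L$. This configuration is symmetric about each node, hence stationary.

The non-zero Fourier coefficients are $\hat\sigma(lL)=\delta$ for odd $l$, and $\hat\sigma(lL)=1$ for even $l\ne0$. Therefore $M^2=\exp(-(\lambda+o(1))(2L)^p)$, while
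$$g(0)\ge c\,\delta\,m(L)\ge c\sqrt{m(L)m(2L)}=M^{1+2^{-p}+o(1)}.$$

**Preparation for (b) and (c).** Write $\|\cdot\|$ for the norm of $H^{-s}(\mathbb R)$. Let $\mu_0$ have a density and support $X=[-L,L]$. Put $I=[-L-1,L+1]$, and fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on $I$.

Divide $X$ into $n$ intervals of equal mass, with lengths $\ell_i$, and place a node at each barycentre. Call the MMD of this rule $q_n$. Functions in the unit ball of $H^s$ have uniformly Hölder derivatives, with some exponent $\vartheta>0$. As $\max_i\ell_i\to0$,
$$0<q_n\le\frac Cn\sum_i\ell_i^{1+\vartheta}=o(1/n).$$

Let $\mu^{(n)}$ be targets with $\|\mu^{(n)}-\mu_0\|\le Cq_n$. Let $\mu_n$ be any minimiser of the MMD to $\mu^{(n)}$ over $I^n$. Then $M\le Cq_n$ and $\|\mu_n-\mu_0\|=o(1/n)$. Testing against non-negative bumps shows that the node set converges to $X$ in Hausdorff distance. For large $n$ the nodes are thus interior to $I$, and so stationary.

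Weak convergence in $H^s$ implies local uniform convergence of first derivatives. Hence every weak limit $h$ of scalar multiples of the witness functions is constant on $X$. For every $\tau\in H^{-s}$ supported in $X$, it follows that
$$\tau(h)=h(0)\,\tau(\chi).\tag{10}$$
Indeed, $F=h-h(0)\chi$ vanishes on $X$. It is the $H^s$ limit, as $\epsilon\downarrow0$, of the functions $F(\cdot/(1+\epsilon))$, which vanish near $X$.

**Part (b).** Take $\mu^{(n)}=\mu_0=\mu$. Any weak limit $\tau$ of $\sigma/M$ is supported in $X$ and satisfies $\tau(\chi)=0$. By (10), $\|\tau\|^2=\tau(K*\tau)=0$. Testing against $\chi(x)e^{-i\xi x}$ shows that $\hat\sigma/M\to0$ locally uniformly.

For $v(x)=x\chi(x)$, Proposition 3.1 gives
$$\sigma(\mathcal Av)=-\frac12\iint(x-y)K'(x-y)\,d\sigma(x)\,d\sigma(y)=\frac12\int\Big(1-\frac{2s\xi^2}{1+\xi^2}\Big)m|\hat\sigma|^2d\xi .$$
Bounded frequencies contribute $o(M^2)$, so the right side is $(\frac12-s+o(1))M^2$.

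**Part (c).** The set $\mathcal D$ of probability densities in the Schwartz space is completely metrisable. For $l\in\mathbb N$, let $\mathcal O_l\subset\mathcal D$ consist of the targets with the following property. For some $n$ and some compact interval $I$, every minimiser of the MMD over $I^n$ is interior and satisfies
$$M<1/l,\qquad g(0)>\alpha(M)M .$$
Both $M$ and $g(0)$ are jointly continuous in the target and the nodes, and $I^n$ is compact. Hence $\mathcal O_l$ is open.

We show that $\mathcal O_l$ is dense. Smooth densities whose support is an interval $[-L,L]$ are dense in $\mathcal D$, so let $\mu_0$ be one of them. Choose a Gaussian distribution $\pi_0$ so wide that $\|\pi_0\|\le1/(2\|\chi\|_{H^s})$. Put
$$\mu^{(n)}=(1-q_n)\mu_0+q_n\pi_0,$$
which converges to $\mu_0$ in $\mathcal D$.

For any choice of minimisers $\mu_n$, the measures $\tau_n=(\mu_n-(1-q_n)\mu_0)/q_n$ are bounded in $H^{-s}$. They satisfy $\tau_n(\chi)=1$ and $g/q_n=K*(\tau_n-\pi_0)$. Any weak limit $\tau$ is supported in $X$ and has $\|\tau\|\ge1/\|\chi\|_{H^s}$. Applying (10) to $h=K*(\tau-\pi_0)$ gives
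$$h(0)=\tau(h)\ge\|\tau\|\big(\|\tau\|-\|\pi_0\|\big)\ge\frac1{2\|\chi\|_{H^s}^2}.$$
For large $n$, every minimiser therefore has $g(0)\ge cq_n\ge c'M$. Since $\alpha(M)\to0$, we conclude that $\mu^{(n)}\in\mathcal O_l$ for large $n$.

The densities that are positive on $[-l,l]$ also form an open dense subset of $\mathcal D$. By Baire's theorem, some everywhere positive density belongs to every $\mathcal O_l$. Its interior minimisers are the required stationary point sets. ∎
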